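# Bump hunting without density derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curvature bump is a region where a curvature functional of a probability density has a prescribed sign. The known convergence rates for its boundary require three derivatives of the density and a differentiable functional. We remove both requirements for elliptic functionals, which include the Hessian eigenvalues, the Laplacian and the mean curvature. The maximum principle allows their sign changes to be located from a uniform approximation of the density alone. For every Hölder exponent $s>0$, one estimator, which does not use $s$, recovers the boundary on all of $\mathbb R^d$ at the Hausdorff rate $(\log n/n)^{\max\{s/3,\,s-2\}/(2s+d)}$. For concave and Laplacian bumps in dimension $d\ge2$, we prove that this rate is minimax for every $s$. We also treat degenerate boundaries and functionals of arbitrary order, and show that the Gaussian plug-in estimator is not strongly consistent on the whole space.

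**Keywords:** bump hunting, concavity, Hausdorff distance, maximum principle, minimax rate.

## 1. Introduction

Bump hunting looks for the parts of a sample space where a density $f$ has a distinctive shape. Chacón and Fernández Serrano [2] describe these parts by the sign of a curvature functional $\phi[f]$. They estimate the boundary $\Gamma=\{\phi[f]=0\}$ by plugging in a Gaussian kernel density estimator (KDE) with bandwidth $h$.

In their main theorem, $\phi$ is a $C^1$ function of the derivatives up to order $\ell$, the density has $s\ge\ell+1$ bounded derivatives, and
$$|\nabla\phi[f]|>\lambda>0\quad\text{within distance }\delta\text{ of }\Gamma.\tag{G}$$
The stated almost sure bound on the Hausdorff error is
$$O\Big(h^{\min\{s-\ell,2\}}+\sqrt{\log n/(nh^{d+2\ell})}\Big).\tag{1}$$
Curvature corresponds to $\ell=2$. Three derivatives are then needed, and the exponent of $\log n/n$ never exceeds $2/(d+8)$.

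To see why derivatives may be dispensable, add a fine ripple of tiny height to a concave hill. The Hessian changes beyond recognition. Nevertheless the hill still has a summit, where the Hessian is negative semidefinite. A uniformly small perturbation can create shallow bumps, but it cannot erase a deep one. We shall estimate $\Gamma$ by keeping the sign changes of curvature that are hard to erase.

### 1.1. Goals

We seek the optimal rate for bump boundaries at every level of smoothness, without tail conditions or separated Hessian eigenvalues. The table compares the exponents of $\log n/n$ for $d=\ell=2$.

| Smoothness $s$ | 1 | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Bound (1) | none | none | 1/8 | 1/5 | 1/5 | 1/5 |
| This paper | 1/12 | 1/9 | 1/8 | 1/5 | 2/7 | $\to1/2$ |

*Contributions.* They consist of:

- Replacing (G) by a weaker condition that involves no derivative of $f$ (Proposition 1).
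- Obtaining smoothness-adaptive rates for every $s>0$ and every elliptic functional (Theorem 2).
- Improving (1) for functionals of any order, with no tuning parameter (Theorem 3).
- Proving matching lower bounds, with a change of regime at $s=3$ (Theorem 4).
- Showing that (1) fails on $\mathbb R^d$ for the plug-in estimator itself (Proposition 2).

### 1.2. Related work

In 1980, Good and Gaskins [10] identified bumps with intervals of concavity. In 2008, Duong et al. [6] tested multivariate curvature point by point. The closest work to ours is [2], which rests on Chen's stability theorem for solution manifolds [3]. That approach estimates the Hessian, as does Qiao's later work on ridges [14]. Optimal Hausdorff rates for level sets of $f$ itself are due to Tsybakov [17] and Singh et al. [16].

In 2013, Schmidt-Hieber et al. [15] used multiscale tests to locate the roots of a linear operator applied to a univariate density. For inflection points they obtained the rate $(\log n/n)^{1/7}$. In 2022, Feng et al. [8] estimated a univariate inflection point under a shape constraint. Our functionals are multivariate and may be nonlinear and nondifferentiable.

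Several ideas below are borrowed. Measuring a feature by the distance to the functions that lack it goes back to the dip statistic [12] and to Donoho [5]. It is also close to the robustness of zeros of Edelsbrunner et al. [7]. Comparison with paraboloids is standard for viscosity solutions [4], and discarding weak zero crossings is familiar in edge detection [1]. Both of our selection rules follow Lepski [13], and the lower bounds use the mixture method [18]. The adaptive KDE bounds are standard in nature [9] and account for the gain when $s>4$. The main novelty is the use of ellipticity to bypass the Hessian, and the resulting minimax rate for $s<3$.

### 1.3. Outline

Section 2 constructs the estimator, and Section 3 states its consistency and optimality. Section 4 gives examples outside the scope of (G). Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Methods

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Balls $B(x,r)$ are closed, and $A\oplus r=\{x:\operatorname{dist}(x,A)\le r\}$. Matrices carry the operator norm, and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$.

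### 2.1. Elliptic curvature

**Definition 1.** A functional $\phi[g]=F(\nabla g,\mathrm D^2g)$ is *elliptic* if $F$ is locally Lipschitz and, for each $R$, there is $c_R>0$ such that
$$F(p,X+Y)\ge F(p,X)+c_Rt\qquad\text{whenever }|p|\le R,\ t\ge0,\ Y\succeq tI .$$

The Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ are elliptic, whatever their multiplicities. So are the Laplacian $\Delta$ and the mean curvature, for which
$$F(p,X)=(1+|p|^2)^{-3/2}\big\{(1+|p|^2)\operatorname{tr}X-p^\top Xp\big\}.$$
This covers the concave bumps ($\lambda_1$), convex dips ($\lambda_d$), Laplacian bumps and mean curvature bumps of [2]. Their remaining functional, $\det\mathrm D^2f$, vanishes on the union of the zero sets of the eigenvalues.

### 2.2. Depth of a boundary

**Definition 2.** The *depth* of a continuous function $u$ on $B(x,r)$ is
$$D_u(x,r)=\inf\Big\{\sup_{B(x,r)}|u-g| \;:\; g\in C^2(\mathbb R^d),\ \phi[g]\text{ has no zero in }B(x,r)\Big\}.$$

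Thus depth is the cost of clearing the ball of bump boundaries. It is monotone under inclusion of balls, and
$$D_u(x,r)\le D_v(x,r)+\|u-v\|_\infty.\tag{2}$$
At a regular boundary point the curvature is of order $r$ across a ball of radius $r$, so one expects a depth of order $r^3$.

### 2.3. The estimator

Fix a real Schwartz kernel $K$ whose Fourier transform equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Put $K_h=h^{-d}K(\cdot/h)$, $\hat f_h=n^{-1}\sum_iK_h(\cdot-X_i)$ and
$$\mathcal H=\{2^{-j}:j\ge0,\ n2^{-jd}\ge\log^2n\},\qquad\sigma(h)=12\|K\|_2\sqrt{\frac{\log n}{nh^d}},\qquad\hat M=2+\|\hat f_{\min\mathcal H}\|_\infty .$$
Let $\hat h$ be the largest $h\in\mathcal H$ such that
$$\|\hat f_h-\hat f_{h'}\|_\infty\le4\hat M^{1/2}\sigma(h')\qquad\text{for all }h'\le h\text{ in }\mathcal H,$$
and write $\hat f=\hat f_{\hat h}$.

Next, take a threshold $\tau>0$ and an exponent $\kappa\ge3$. Regular boundaries correspond to $\kappa=3$. Let $\mathcal R$ consist of the radii $2^{-j}$ in $[1/n,1/\log n]$. For $r,\rho\in\mathcal R$, define
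$$T_r=\{x:D_{\hat f}(x,r)\ge\tau r^\kappa\},\qquad A_\rho=\bigcap_{r\in\mathcal R,\ r\ge\rho}T_r .$$
The sets $A_\rho$ shrink as $\rho$ decreases. We stop before they lose something that is visible at a coarser scale:
$$\hat\rho=\min\{\rho\in\mathcal R: A_r\subset A_\rho\oplus r\text{ for all }r\ge\rho\text{ in }\mathcal R\},\qquad\hat\Gamma=A_{\hat\rho}.\tag{3}$$
The largest radius always qualifies, so $\hat\rho$ is well defined.

## 3. Asymptotics

### 3.1. Consistency

#### 3.1.1. Notational preliminaries

We write $\operatorname{Haus}$ for the Hausdorff distance. It is zero between two empty sets, and infinite if exactly one set is empty.

For $s>0$ and $k=\lceil s\rceil-1$, the class $\Sigma(s,L)$ consists of the densities whose partial derivatives of order at most $k$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$.

**Definition 3.** The class $\mathcal F=\mathcal F(s,L,\kappa,\mu,\delta)$ consists of the $f\in\Sigma(s,L)$ for which there is a closed set $\Gamma_f$ such that, for $0<r\le\delta$:

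- **(M1)** $D_f(x,r)=0$ if $B(x,r)\cap\Gamma_f=\emptyset$.
- **(M2)** $D_f(z,r)\ge\mu r^\kappa$ if $z\in\Gamma_f$.

The *bump boundary* $\Gamma_f$ is unique, since it equals $\{z:D_f(z,r)>0\text{ for all }r>0\}$. Proposition 1 identifies it with the usual boundary under (G).

When $\phi[u]$ is defined, we measure its change of sign through its positive and negative parts:
$$S_u(x,r)=\min\Big\{\max_{B(x,r)}\phi[u]^+,\ \max_{B(x,r)}\phi[u]^-\Big\}.$$
Clearly $|S_u-S_v|\le\|\phi[u]-\phi[v]\|_\infty$. Finally, put
$$h_n=(\log n/n)^{1/(2s+d)}.$$

#### 3.1.2. Bias analysis

**Lemma 1.** There is $C_0=C_0(K,s,d)$ such that $\|\partial^\beta(K_h*f-f)\|_\infty\le C_0Lh^{s-|\beta|}$ for all $f\in\Sigma(s,L)$ and $|\beta|<s$.

#### 3.1.3. Stochastic error analysis

**Lemma 2.** Let $f$ be a bounded density and $M=1+\|f\|_\infty$. For $n\ge n_0(K,d)$, the event
$$\mathcal E_n=\big\{\|\hat f_h-K_h*f\|_\infty\le M^{1/2}\sigma(h)\text{ for all }h\in\mathcal H\big\}$$
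has probability at least $1-n^{-2}$.

All our upper bounds hold on this one event. By the Borel–Cantelli lemma, they hold almost surely for all large $n$.

#### 3.1.4. Total error analysis

**Theorem 1.** There are $C$ and $n_0$, depending on $K,d,s,L$, such that for $f\in\Sigma(s,L)$ and $n\ge n_0$, on $\mathcal E_n$,
$$\|\partial^\beta(\hat f-f)\|_\infty\le Ch_n^{s-|\beta|}\qquad\text{for all }|\beta|<s.$$

#### 3.1.5. Boundary stability

The next lemma passes from curvature to depth and back. Its first part needs no bound on the derivatives of the competitor $g$. Let $\mathcal C_R$ be the set of $u\in C^2(\mathbb R^d)$ with $|\nabla u|\le R$ and $\|\mathrm D^2u\|\le R$ everywhere.

**Lemma 3.** Let $\phi$ be elliptic. There are $\Lambda,r_0>0$, depending on $F$ and $R$, such that the following hold for $u\in\mathcal C_R$ and $\rho,r\le r_0$.

(a) Let $m>0$ and $g\in C^2$. Suppose that, on a ball of radius $\rho$, either $\phi[u]\ge m$ and $\phi[g]<0$, or $\phi[u]\le-m$ and $\phi[g]>0$. Then $\sup|u-g|\ge m\rho^2/\Lambda$ on that ball. Consequently, $D_u(x,r)\ge m\rho^2/\Lambda$ if $B(x,r)$ contains two balls of radius $\rho$ on which $\phi[u]\ge m$ and $\phi[u]\le-m$, respectively.

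(b) $D_u(x,r)\le\Lambda r^2S_u(x,r)$.

(c) Suppose that $\phi[u]$ is $\Lambda_1$-Lipschitz and $S_u(x,r/2)\ge ar$, where $a>0$. Every $v\in\mathcal C_R$ with $\|\phi[v]-\phi[u]\|_\infty\le ar/4$ then satisfies
$$D_v(x,r)\ge c(a)r^3,\qquad c(a)=\frac a{2\Lambda}\min\Big\{\frac12,\frac a{4\Lambda_1}\Big\}^2 .$$

For the eigenvalues and the Laplacian, (a) and (b) hold with $\Lambda=8d$ for all $u\in C^2$ and all radii.

**Lemma 4.** If $\Psi$ is differentiable with $|\nabla\Psi|>\lambda$ on $B(x,r)$, then on that ball $\max\Psi\ge\Psi(x)+\lambda r$ and $\min\Psi\le\Psi(x)-\lambda r$.

These lemmas show that Definition 3 relaxes the classical assumptions.

**Proposition 1.** Let $\phi$ be elliptic, $f\in\Sigma(s,L)\cap C^2$ and $\Gamma=\{\phi[f]=0\}$. In each of the following cases, $f$ satisfies (M1) and (M2) with $\Gamma_f=\Gamma$, possibly with a smaller $\delta$.

(i) $s\ge3$, $\kappa=3$, and $S_f(z,r)\ge\lambda r$ for $z\in\Gamma$ and $r\le\delta$. The last condition follows from (G).

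(ii) $s>0$ is arbitrary, $\phi$ is an eigenvalue or the Laplacian, and there is $a>0$ with the following property. For $z\in\Gamma$ and $r\le\delta$, the ball $B(z,r)$ contains two balls of radius $ar$ on which $\phi[f]\ge ar^{\kappa-2}$ and $\phi[f]\le-ar^{\kappa-2}$, respectively. In this case $\mu=a^3/(8d)$.

The rule (3) finds a suitable scale without knowing the accuracy of $\hat f$.

**Lemma 5.** Let $\rho_*\in\mathcal R$. If $\Gamma\subset T_r\subset\Gamma\oplus r$ for every $r\ge\rho_*$ in $\mathcal R$, then $\operatorname{Haus}(\hat\Gamma,\Gamma)\le\rho_*$.

We can now state the main result.

**Theorem 2.** Consider the following setting:

- $\phi$ is any elliptic functional.
- $s,L,\mu,\delta>0$ and $\kappa\ge3$ are arbitrary.
- $\psi_n=h_n^{s-2}$ if $s>\kappa=3$, and $\psi_n=h_n^{s/\kappa}$ otherwise.

There is $\tau_0\in(0,1]$, depending only on $\phi,d,L,\mu$, and there are $C$ and $n_0$ with the following property. For all $f\in\mathcal F$, $n\ge n_0$ and $\tau\in[1/\log n,\tau_0]$, with probability at least $1-n^{-2}$,
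$$\operatorname{Haus}(\hat\Gamma,\Gamma_f)\le C\psi_n/\tau .$$
In particular, for $\kappa=3$ and fixed $\tau\le\tau_0$,
$$\operatorname{Haus}(\hat\Gamma,\Gamma_f)=O\bigg(\Big(\frac{\log n}n\Big)^{\frac{\max\{s/3,\ s-2\}}{2s+d}}\bigg)\quad\text{almost surely}.$$

For $2<s<3$, the boundary is recovered polynomially faster than the rate $h_n^{s-2}$ for the Hessian. For $s\le2$, the Hessian need not exist everywhere. If no bounds on $L$ and $\mu$ are available, one may let $\tau$ tend to zero arbitrarily slowly, at the cost of the factor $1/\tau$.

Under (G), neither $\tau$ nor ellipticity is needed.

**Theorem 3.** Consider the following setting:

- $\phi[g]$ is a locally Lipschitz function of the partial derivatives of $g$ up to order $\ell$.
- $f\in\Sigma(s,L)$ with $s>\ell$, and $\Gamma=\{\phi[f]=0\}$ satisfies (G).
- $\delta_n=1/\log n$ and $\check\Gamma=\{x:\phi[\hat f](x)=0,\ S_{\hat f}(x,\delta_n)\ge\delta_n^2\}$.

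Then, for large $n$ and uniformly over such $f$, with probability at least $1-n^{-2}$,
$$\operatorname{Haus}(\check\Gamma,\Gamma)\le\frac C\lambda\Big(\frac{\log n}n\Big)^{\frac{s-\ell}{2s+d}}.$$

This is never of larger order than (1), whatever the bandwidth, and it is polynomially smaller when $s>\ell+2$.

### 3.2. Optimality

**Theorem 4.** Let $\phi$ be $\lambda_1$, the Laplacian or the mean curvature, with $s\ge1$ in the last case. Let $\kappa\ge3$, and suppose that $s<\kappa$ or $\kappa=3$. For $L$ large enough and $\mu,\delta$ small enough, there is $c>0$ such that, for all large $n$,
$$\inf_{\tilde\Gamma}\ \sup_{f\in\mathcal F}\ \mathbb P_f\big(\operatorname{Haus}(\tilde\Gamma,\Gamma_f)\ge c\psi_n\big)\ge\frac14 ,$$
where the infimum is over all set estimators. In the single case $d=1$ and $s\ge\kappa=3$, the statement holds with $n^{-(s-2)/(2s+1)}$ in place of $\psi_n$.

Discarding shallow zeros is also necessary. Isolated observations are known to produce spurious modes [11], and they have the same effect on bumps.

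**Proposition 2.** Let $\phi$ be $\lambda_1$, the Laplacian or the mean curvature, and let $f$ have unbounded support. Let $\tilde f_n$ be the Gaussian KDE with deterministic bandwidths $b_n$ such that $\sum_nb_n\sqrt{\log n}/n<\infty$. For every bounded set $\Gamma$,
$$\limsup_n\operatorname{Haus}\big(\{\phi[\tilde f_n]=0\},\Gamma\big)=\infty\quad\text{almost surely}.$$
Moreover, suppose that a density satisfies (G) and has bounded, uniformly continuous derivatives up to order three. Then its support is unbounded and its bump boundary is bounded.

For these functionals and polynomially decreasing bandwidths, (1) therefore fails on $\mathbb R^d$ for every density allowed in [2]. It should be read as a statement about a neighbourhood of $\Gamma$. The reason is that condition (F) of [3] requires $|\phi[f]|$ to stay away from zero far from $\Gamma$, whereas curvature vanishes in the tails. Theorems 2 and 3 need no such neighbourhood to be known.

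## 4. Application

We describe three situations that Theorem 2 covers and (G) excludes.

**Conical points of concave bumps.** Let $f\in\Sigma(3,L)\cap C^3$, and let $\Gamma=\{\lambda_1[f]=0\}$ be compact. Suppose that each $z\in\Gamma$ has a unit vector $v$ such that $\partial_v\mathrm D^2f(z)$ is negative definite on $\ker\mathrm D^2f(z)$.

By continuity, there are $c>0$ and a ball $W$ about $z$ such that $e^\top\partial_v\mathrm D^2f\,e\le-c$ throughout $W$, whenever $e$ is a top unit eigenvector of the Hessian at some point of $W$. Taking $e$ at $x+rv$ gives
$$\lambda_1[f](x+rv)\le e^\top\mathrm D^2f(x)e-cr\le\lambda_1[f](x)-cr\qquad(x,\ x+rv\in W).$$
A finite cover of $\Gamma$ now yields the condition in Proposition 1(i).

No eigenvalue gap was used. For instance, the criterion holds at the origin, with $v=-e_3$, for the trivariate local model
$$f=\text{const}-\tfrac12x_3^2+\tfrac12x_3(x_1^2+x_2^2)+\tfrac16(x_1^3-3x_1x_2^2).$$
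Here $\lambda_1[f]=x_3+(x_1^2+x_2^2)^{1/2}+O(|x|^2)$, so the boundary has a conical tip.

**A nondifferentiable density.** Let $f=c(1-|x|^2)_+$ and $\phi=\lambda_1$, and let $\Gamma_f$ be the unit sphere. On a ball that misses the sphere, $f$ is either zero or a concave quadratic, so (M1) holds.

Take $|z|=1$ and $r\le1$. The second difference of $f$ at $(1-r)z,\ z,\ (1+r)z$ is at least $cr$. Hence every concave function differs from $f$ by at least $cr/4$ somewhere in $B(z,r)$. By Lemma 3(a) on $B((1-r/2)z,r/2)$, every $g$ with $\lambda_1[g]>0$ differs from $f$ by at least $cr^2/(16d)$. Thus $f\in\mathcal F$ with $s=1$ and $\kappa=3$.

**Touching bumps.** Suppose that $\Delta f=x_1^2-x_2^2$ near the origin of $\mathbb R^2$. Two Laplacian bumps meet there, and $\nabla\Delta f$ vanishes. Since $|\Delta f|$ is twice the product of the distances to the two diagonals, the condition in Proposition 1(ii) holds near the origin with $\kappa=4$.

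## 5. Discussion

Bump boundaries can be estimated even when curvature cannot. In the lower bound for $s\ge3$, the difficulty lies in small displacements of a known boundary. For $s<3$ it lies in narrow components close to the rest of the boundary. On a smaller class that excludes such components, like that of Proposition 1(ii), faster rates may be possible, as the univariate results of [15] suggest. We do not determine them.

Some other cases remain open. The bounds differ by a logarithmic factor when $d=1$ and $s\ge\kappa=3$. We claim no optimality when $s\ge\kappa>3$, or for mean curvature when $s<1$.

Finally, depth is defined by a variational problem for which we give no algorithm, so Theorem 2 is a statement about statistical accuracy. The estimator of Theorem 3 only requires evaluating $\phi[\hat f]$.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on the particular density in the class under study.

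### A.1. Consistency

**Proof of Lemma 1.** The kernel integrates to one, and all its moments of positive order vanish. Expand $\partial^\beta f(x-hy)$ about $x$ to order $\lceil s\rceil-1-|\beta|$. The remainder is at most $CL|hy|^{s-|\beta|}$. Integration against $K(y)$ gives the result. ∎

**Proof of Lemma 2.** A bounded function $u$ with spectrum in $B(0,2/h)$ satisfies $u=K_{h/2}*u$. Hence
$$\|\partial^\beta u\|_\infty\le C_\beta h^{-|\beta|}\|u\|_\infty.\tag{4}$$

Fix $h\in\mathcal H$ and put
$$\xi=\hat f_h-K_h*f,\qquad\theta=\frac{\sqrt{nh^d\log n/M}}{\|K\|_2},\qquad y(x)=\frac{\theta^2}n\,\mathbb E K_h(x-X_1)^2 .$$
Then $y\le\log n$ and $\int y\le\log n$. Each of the $n$ centred summands of $\theta\xi(x)$ is bounded by $C/\sqrt{\log n}$, which is at most one for large $n$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E\cosh(\theta\xi(x))-1\le e^{y(x)}-1\le ny(x).$$
Therefore $\mathbb E\int(\cosh\theta\xi-1)\le n\log n$.

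Suppose that $\|\xi\|_\infty>M^{1/2}\sigma(h)=12\log n/\theta$. By (4), $|\theta\xi|\ge6\log n$ on some ball of radius $ch$. Then $\int(\cosh\theta\xi-1)\ge ch^dn^6\ge cn^5$. By Markov's inequality, this has probability at most $Cn^{-4}\log n$. A union bound over the $O(\log n)$ bandwidths finishes the proof. ∎

**Proof of Theorem 1.** On $\mathcal E_n$, Lemmas 1 and 2 give $\|\hat f_{\min\mathcal H}-f\|_\infty\le1$ for large $n$. Thus $M\le\hat M\le L+3$.

Let $h_*$ be the largest $h\in\mathcal H$ with $C_0Lh^s\le\sigma(h)$. For large $n$ it exists, and $h_*\asymp h_n$. Every $h\le h_*$ in $\mathcal H$ satisfies $\|\hat f_h-f\|_\infty\le2\hat M^{1/2}\sigma(h)$. As $\sigma$ is decreasing, $h_*$ passes the selection test. Consequently $\hat h\ge h_*$, and
$$\|\hat f-K_{h_*}*f\|_\infty\le5\hat M^{1/2}\sigma(h_*)\le Ch_n^s .$$
The function on the left has spectrum in $B(0,2/h_*)$. Apply (4) to it, and Lemma 1 to $K_{h_*}*f-f$. ∎

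**Proof of Lemma 3.** Write $c_*=c_{R+1}$. On the set $\{|p|\le R+1,\ \|X\|\le R+1\}$, let $\Lambda_0$ bound both $|F|$ and its Lipschitz constant for the norm $|p|+\|X\|$. Set
$$r_0=\frac{c_*}{2\Lambda_0+2c_*},\qquad\Lambda=\max\{8\Lambda_0,1/c_*\}.$$
The function $-F(-p,-X)$ has the same constants as $F$, so it suffices to treat one sign in (a) and (b).

(a) Suppose that $\phi[u]\ge m$ and $\phi[g]<0$ on $B(y,\rho)$, and put $\theta=m/(4\Lambda_0)\le1/4$. Assume that $\sup|u-g|<\theta\rho^2/2$ there. Then $u-g-\theta|\cdot-y|^2$ is larger at $y$ than anywhere on the bounding sphere. It therefore has an interior maximum $x$, where
$$\nabla g=\nabla u-2\theta(x-y),\qquad\mathrm D^2g\succeq\mathrm D^2u-2\theta I .$$
Ellipticity and the Lipschitz bound give
$$\phi[g](x)\ge F(\nabla g,\mathrm D^2u-2\theta I)\ge m-\Lambda_0(2\theta\rho+2\theta)\ge0,$$
a contradiction. Hence $\sup|u-g|\ge m\rho^2/(8\Lambda_0)$. The claim on depth follows because a continuous function without zeros on a ball has constant sign.

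(b) Put $S=S_u(x,r)\le\Lambda_0$. We may suppose that $\phi[u]\ge-S$ on $B(x,r)$. Take $S/c_*<\theta\le\Lambda_0/c_*+1$ and $g=u+\theta|\cdot-x|^2$. On the ball, $|\nabla g-\nabla u|\le2\theta r\le1$, so
$$\phi[g]\ge F(\nabla g,\mathrm D^2u)+2c_*\theta\ge-S-2\Lambda_0\theta r+2c_*\theta\ge c_*\theta-S>0 .$$
Thus $D_u(x,r)\le\theta r^2$. Now let $\theta$ decrease to $S/c_*$.

(c) There are $y_\pm\in B(x,r/2)$ with $\pm\phi[u](y_\pm)\ge ar$. On the balls about these points of radius $r\min\{1/2,a/(4\Lambda_1)\}$, we have $\pm\phi[v]\ge ar/2$. Apply (a) to $v$.

For an eigenvalue or the Laplacian, $F$ does not depend on $p$, and adding $2\theta I$ increases it by $2\theta$ or $2d\theta$. The same arguments then work with $\theta=m/(4d)$ in (a) and any $\theta>S/2$ in (b), with no bound on $u$ or on the radii. ∎

**Proof of Lemma 4.** Maximize $\Psi(y)-\lambda|y-x|$ over the ball. An interior maximizer, including $x$ itself, would have $|\nabla\Psi|\le\lambda$. So the maximum is attained on the sphere, and it is at least $\Psi(x)$. The same applies to $-\Psi$. ∎

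**Proof of Proposition 1.** Taking $g=f$ proves (M1). In case (i), $f\in\mathcal C_{dL}$ and $\phi[f]$ is Lipschitz, with a constant depending only on $F,d,L$. Lemma 3(c) with $u=v=f$ and $a=\lambda/2$ gives (M2). By Lemma 4, (G) implies the condition on $S_f$. Case (ii) is Lemma 3(a) with $\Lambda=8d$. ∎

**Proof of Lemma 5.** For $r\ge\rho_*$ we have $\Gamma\subset A_r\subset\Gamma\oplus r\subset A_{\rho_*}\oplus r$. Hence $\hat\rho\le\rho_*$. Nesting gives $\hat\Gamma\subset A_{\rho_*}\subset\Gamma\oplus\rho_*$, and (3) gives $\Gamma\subset A_{\rho_*}\subset\hat\Gamma\oplus\rho_*$. ∎

**Proof of Theorem 2.** We work on $\mathcal E_n$, with $n$ so large that $1/\log n\le\delta$. It suffices to find $C_1$ such that
$$\Gamma_f\subset T_r\subset\Gamma_f\oplus r\qquad\text{for all }r\in\mathcal R\text{ with }r>C_1\psi_n/\tau.\tag{5}$$
Indeed, $C_1\psi_n/\tau$ lies in $[1/n,1/(2\log n)]$ for large $n$, uniformly in $\tau$. Lemma 5 then applies with some $\rho_*\le2C_1\psi_n/\tau$.

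*First case: $\psi_n=h_n^{s/\kappa}$.* Require $\tau_0\le\min\{1,\mu/2\}$. By Theorem 1, for $C_1$ large, every radius in (5) satisfies $\|\hat f-f\|_\infty<\tau r^\kappa$. If $z\in\Gamma_f$, then (2) and (M2) give
$$D_{\hat f}(z,r)\ge(\mu-\tau)r^\kappa\ge\tau r^\kappa .$$
If $B(x,r)$ misses $\Gamma_f$, then (2) and (M1) give $D_{\hat f}(x,r)<\tau r^\kappa$. This proves (5).

*Second case: $s>\kappa=3$.* Take $R=dL+1$ in Lemma 3. For large $n$ we have $1/\log n\le r_0$ and $f,\hat f\in\mathcal C_R$. Moreover,
$$\varepsilon:=\|\phi[\hat f]-\phi[f]\|_\infty\le C\psi_n .$$
The function $\phi[f]$ has a Lipschitz constant $\Lambda_1$ depending only on $F,d,L$.

Suppose that $B(x,r)$ misses $\Gamma_f$. Then $S_f(x,r)=0$. Otherwise $\phi[f]$ would take both signs inside the ball, and Lemma 3(a) would contradict (M1). So $S_{\hat f}(x,r)\le\varepsilon$. For $C_1$ large, Lemma 3(b) gives
$$D_{\hat f}(x,r)\le\Lambda r^2\varepsilon<\tau r^3 .$$

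Now let $z\in\Gamma_f$. By (M2) and Lemma 3(b), $S_f(z,r/2)\ge ar$ with $a=\mu/(2\Lambda)$. For $C_1$ large we have $\varepsilon\le ar/4$, so Lemma 3(c) gives $D_{\hat f}(z,r)\ge c(a)r^3$. Thus (5) holds in both cases with $\tau_0=\min\{1,\mu/2,c(a)\}$. ∎

**Proof of Theorem 3.** On $\mathcal E_n$, Theorem 1 gives $\|\phi[\hat f]-\phi[f]\|_\infty\le\varepsilon:=Ch_n^{s-\ell}$. Note that $\varepsilon=o(\delta_n^2)$. For large $n$, all the balls used below lie in $\Gamma\oplus\delta$.

Let $x\in\check\Gamma$. Then $S_f(x,\delta_n)\ge\delta_n^2-\varepsilon>0$, so $x\in\Gamma\oplus\delta_n$. Since $|\phi[f](x)|\le\varepsilon$, Lemma 4 and the intermediate value theorem give a point of $\Gamma$ in $B(x,\varepsilon/\lambda)$.

Conversely, let $z\in\Gamma$. By Lemma 4, $\phi[f]$ attains both $\varepsilon$ and $-\varepsilon$ on $B(z,\varepsilon/\lambda)$. Hence $\phi[\hat f]$ has a zero $x$ in that ball. Lemma 4 at $x$ gives $S_{\hat f}(x,\delta_n)\ge\lambda\delta_n-2\varepsilon\ge\delta_n^2$, so $x\in\check\Gamma$. ∎

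### A.2. Optimality

**Proof of Theorem 4.** The class grows with $L$ and as $\mu,\delta$ decrease. It is therefore enough to find one admissible triple that does not depend on $n$.

*Step 1: reduction to testing.* Suppose that $f_0,\dots,f_Q\in\mathcal F$ vanish wherever $f_0$ does, and that for $j,k\ge1$,
$$\operatorname{Haus}(\Gamma_{f_0},\Gamma_{f_j})\ge2\varepsilon,\qquad\int\frac{f_jf_k}{f_0}\le1+\nu\mathbf 1_{j=k},\qquad n\nu\le\log(Q+1).\tag{6}$$
Let $P_j$ be the law of the sample under $f_j$, and let $\bar P$ be the average of $P_1,\dots,P_Q$. Then
$$\chi^2(\bar P,P_0)=Q^{-2}\sum_{j,k}\Big(\int\frac{f_jf_k}{f_0}\Big)^n-1\le\frac{e^{n\nu}-1}Q\le1 .$$
So the total variation distance is at most $1/2$. For the event $E=\{\operatorname{Haus}(\tilde\Gamma,\Gamma_{f_0})<\varepsilon\}$, either $P_0(E^c)\ge1/4$ or $P_j(E)\ge1/4$ for some $j\ge1$. In both cases the error is at least $\varepsilon$, with probability at least $1/4$, under one of the densities.

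*Step 2: two properties of depth.* First, if $u\in C^2$ and $\phi[u]$ is everywhere nonnegative or everywhere nonpositive on a ball, the depth of $u$ on that ball is zero. For $\lambda_1$ and $\Delta$ this is Lemma 3(b). For mean curvature, the derivative of $\phi[u+\eta e^{bx_1}]$ at $\eta=0$ is
$$e^{bx_1}\big(b^2\,\partial F/\partial X_{11}+b\,\partial F/\partial p_1\big).$$
For large $b$, this is positive throughout the ball. Every small $\eta$ of the appropriate sign then removes all zeros.

Second, write $\phi_\gamma[U]=F(\gamma\nabla U,\mathrm D^2U)$, and let $D^\gamma$ be the associated depth. Each of the three functions $F$ is positively homogeneous in $X$. Hence, if $u=\text{const}+aU((\cdot-x_0)/w)$ with $a,w>0$ on the ball concerned,
$$D_u(x_0+wx,wr)=aD_U^{a/w}(x,r).\tag{7}$$
The parameter $\gamma=a/w$ matters only for mean curvature.

*Step 3: radial building blocks.* Fix an integer $N>s+4$. Define $U_i(x)=G_i(|x|^2)$, where
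$$G_1(q)=\int_q^\infty(1-v)_+^N\,dv,\qquad G_2(q)=\int_q^\infty(v-1)_+^N(2-v)_+^N\,dv .$$
The *cap* $U_1$ is supported in $B(0,1)$. The *plateau* $U_2$ is a positive constant on $B(0,1)$ and is supported in $B(0,\sqrt2)$. We have $G_i'<0$ on $I_1=[0,1)$ and $I_2=(1,2)$, respectively. When $|x|^2\notin I_i$, the curvature of $U_i$ is zero.

Put $q=|x|^2$. The Hessian of $U_i$ has radial eigenvalue $2G_i'+4qG_i''$ and tangential eigenvalues $2G_i'$. So for $q\in I_i$, the curvature $\phi_\gamma[U_i]$ has the sign of $-H_i(q)$, where
$$H_i=\zeta+\frac{2qG_i''}{G_i'},\qquad\zeta=\begin{cases}1&\text{for }\lambda_1,\\ d&\text{for }\Delta,\\ 1+(d-1)\big(1+4\gamma^2q(G_i')^2\big)&\text{for mean curvature.}\end{cases}$$
Near a zero of $H_i$, the curvature equals $-H_i$ times a smooth positive factor. The term $2qG_i''/G_i'$ equals
$$-\frac{2Nq}{1-q}\quad(i=1),\qquad2N\Big(\frac q{q-1}-\frac q{2-q}\Big)\quad(i=2),$$
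and in both cases its derivative is at most $-2N$.

Choose $\gamma_0\in(0,1]$ such that $|\zeta'|\le N$ and $1\le\zeta\le2d$ for $\gamma\in[0,\gamma_0]$. Then $H_i'\le-N$. Moreover, $H_i$ has exactly one zero, which stays in a compact subset of the interior of $I_i$. We call the corresponding sphere the *rim*. The curvature is nonpositive inside the rim and nonnegative outside it. Its radial derivative is bounded below by a positive constant on a shell of fixed width about the rim.

These bounds and the constants of Lemma 3 are uniform in $\gamma\in[0,\gamma_0]$. Lemmas 4 and 3(c) thus give $\mu_0>0$ and $\delta_0\in(0,1]$ such that
$$D^\gamma_{U_i}(z,r)\ge\mu_0r^3\quad\text{and}\quad B(z,\delta_0)\subset\operatorname{supp}U_i\qquad\text{for }z\text{ on the rim},\ r\le\delta_0.\tag{8}$$
Fix $R_0\ge10$ with $R_0^d\int U_2\ge1/\gamma_0$.

*Step 4: the case $s<\kappa$.* Let $t=2^{-J}$ and $w=t^{\kappa/s}<t$, with $J$ chosen below. We place a chain of shrinking caps on the plateau:
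$$f_0(x)=\frac1Z\Big\{U_2(x/R_0)+\sum_{i=0}^J2^{-\kappa i}U_1(2^ix-4e_1)\Big\},$$
where $Z$ is the normalizing constant. Cap $i$ is supported in $\{3\cdot2^{-i}\le|x|\le5\cdot2^{-i}\}$, so the caps are disjoint.

Choose $Q\ge c(t/w)^d$ points $y_j\in B(0,t)$ at mutual distances greater than $2w$. Each alternative has one additional narrow cap:
$$v_j=\frac{t^\kappa}ZU_1\Big(\frac{\cdot-y_j}w\Big),\qquad\omega=\int v_j,\qquad f_j=\frac{f_0+v_j}{1+\omega}.$$
We check that all these densities belong to one class $\mathcal F$ with $\delta=\delta_0$. Let $Z'$ denote $Z$ for $f_0$, and $Z(1+\omega)$ for the others. It is at least $1/\gamma_0$ and is bounded above uniformly in $J$.

The Hölder norms are uniformly bounded, because $\sum_i2^{-(\kappa-s)i}<\infty$ and $t^\kappa w^{-s}=1$. The values of $\gamma$ in (7) are $1/(R_0Z')$, $2^{-(\kappa-1)i}/Z'$ and $w^{s-1}/Z'$. For mean curvature they are at most $\gamma_0$, since $s\ge1$. We take the boundary to be the union of the rims of all the blocks.

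For (M1), consider a ball of radius at most one that misses every rim. If it lies inside the rim of a cap, the curvature is nonpositive on it. If it lies outside the rim of the plateau, the curvature is nonnegative. In the remaining region, the curvature is nonnegative where $|x|\le R_0$ and nonpositive where $|x|\ge5$, and the ball lies in one of these two sets. In each case its depth is zero by Step 2.

On the rim of the plateau, (M2) follows from (7) and (8). Now let $z$ lie on the rim of a cap. That cap has coefficient $\theta^\kappa/Z'$ and radius $w_*\le\theta$ for some $\theta\in[t,1]$, and $|z|\le5\theta$. There are three ranges of radii.

- If $r\le\delta_0w_*$, then (7), (8) and $\kappa\ge3$ give a depth of at least $\mu_0\theta^\kappa(r/w_*)^3/Z'\ge\mu_0r^\kappa/Z'$.
- If $\delta_0w_*<r\le20\theta$, monotonicity gives a depth of at least $\mu_0\delta_0^3\theta^\kappa/Z'\ge\mu_0\delta_0^3(r/20)^\kappa/Z'$.
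- If $20\theta<r\le1$, choose $i$ with $r/20\le2^{-i}<r/10$. Then $0\le i\le J$, and cap $i$ is supported in $B(0,r/2)\subset B(z,r)$. The depth is again at least $\mu_0\delta_0^3(r/20)^\kappa/Z'$.

This proves (M2).

It remains to check (6). For $j\ge1$, the set $\Gamma_{f_j}$ meets $B(0,2t)$, while $\Gamma_{f_0}\subset\{|x|\ge3t\}$. Their Hausdorff distance is therefore at least $t$. Also,
$$\int\frac{f_jf_k}{f_0}=\frac{1+2\omega+\nu\mathbf 1_{j=k}}{(1+\omega)^2},\qquad\nu=\int\frac{v_j^2}{f_0}\le Cw^{2s+d}.$$
For $\eta\in(0,1)$, choose $J$ with $\eta\psi_n/2<t\le\eta\psi_n$. Then $w\le\eta h_n$, so $n\nu\le C\eta\log n$. Moreover $t/w\ge h_n^{s/\kappa-1}$, so $\log Q\ge c\log n$ for large $n$, with $c$ independent of $\eta$. A small fixed $\eta$ gives (6) with $\varepsilon=t/2$.

*Step 5: the case $s\ge\kappa=3$.* Let $f_0$ be the density proportional to $U_2(\cdot/R_0)$, with rim $\Gamma_{f_0}$. It satisfies (M1) and (M2) by Steps 2 and 3. Take a smooth $V$ supported in $B(0,1)$, with $\int V=0$ and $V(x)=|x|^2$ near the origin. For small $w$, choose $Q\ge\max\{1,cw^{1-d}\}$ points $z_j$ on the rim at mutual distances greater than $2w$. Put
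$$f_j=f_0+\eta w^sV\big((\cdot-z_j)/w\big).$$

On a fixed shell $W$ about the rim, $f_0$ is bounded away from zero and $F$ is smooth near the values of $(\nabla f_0,\mathrm D^2f_0)$. For $\lambda_1$, this holds because the top eigenvalue is simple there. For small $\eta$ and $w$, the $f_j$ are thus densities with uniformly bounded Hölder norms. The difference $\phi[f_j]-\phi[f_0]$ is supported in $B(z_j,w)\subset W$ and has $C^1$ norm at most $C\eta$.

It follows that the radial derivative of $\phi[f_j]$ is bounded below on $W$ by a positive constant. The zeros of $\phi[f_j]$ in $W$ form a radial graph $\Gamma_{f_j}\subset\Gamma_{f_0}\oplus w$. The curvature is nonpositive inside this graph and nonnegative outside it. Step 2 gives (M1), and Lemmas 4 and 3(c) give (M2) with uniform constants.

At $z_j$, the perturbation leaves the gradient unchanged and adds $2\eta w^{s-2}I$ to the Hessian. By ellipticity, $\phi[f_j](z_j)\ge c\eta w^{s-2}$. Since the functions $\phi[f_j]$ are uniformly Lipschitz,
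$$\operatorname{Haus}(\Gamma_{f_0},\Gamma_{f_j})\ge\operatorname{dist}(z_j,\Gamma_{f_j})\ge c\eta w^{s-2}.$$
The middle condition of (6) holds with $\nu=C\eta^2w^{2s+d}$. Take $w=h_n$ if $d\ge2$, and $w=n^{-1/(2s+1)}$ if $d=1$. The last condition of (6) then holds for a small fixed $\eta$. ∎

**Proof of Proposition 2.** Put $R_n=\max_{i\le n}|X_i|$ and $\rho_n=2b_n\sqrt{\log n}$. By exchangeability, $\mathbb P(R_n>R_{n-1})\le1/n$. Hence $\sum_n\rho_n\mathbf 1\{R_n>R_{n-1}\}$ has finite mean and is almost surely finite. On the other hand, $\sum_n(R_n-R_{n-1})=\infty$ almost surely, because the support is unbounded. So $R_n-R_{n-1}>\rho_n$ for infinitely many $n$.

Fix such an $n\ge9$, and write $u_i=(x-X_i)/b_n$. Up to a positive factor,
$$\mathrm D^2\tilde f_n(x)=\sum_{i\le n}(u_iu_i^\top-I)e^{-|u_i|^2/2}.$$
At $x=X_n$ the last summand is $-I$, and $|u_i|^2>4\log n$ for $i<n$. The sum is therefore at most $(-1+4\log n/n)I\prec0$. Thus $\phi[\tilde f_n](X_n)<0$.

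For large $|x|$, every $|u_i|^2$ is at least $2d$ and $|\nabla\tilde f_n|<1$. Then $\Delta\tilde f_n>0$ and $\mathrm D^2\tilde f_n\preceq2(\Delta\tilde f_n)I$, so all three functionals are positive. Consequently, $\phi[\tilde f_n]$ vanishes somewhere on the ray $\{tX_n:t>1\}$. That zero has norm greater than $R_n$, which tends to infinity. This proves the first claim.

For the second, (G) prevents $f$ from vanishing on an open set, since $\phi[f]$ and its gradient would both vanish there. So the support is unbounded. An integrable, uniformly continuous function tends to zero at infinity. Applying the Arzelà–Ascoli theorem to translates of $f$ shows that its derivatives up to order three do so too. Wherever $\nabla\phi[f]$ exists, it is bounded by a constant times the size of the second and third derivatives of $f$. Hence (G) forces $\Gamma$ to be bounded. ∎
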